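\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\CADD}{\mathrm{CADD}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{Multislot Quickest Change Detection with an Irrational Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax quickest detection is studied for a change that affects one window, a fraction $\lambda$ of every period, when the period $T$ is an irrational number of samples. The observations are independent, the period and phase are known, and the log-likelihood ratios of the affected samples have a common law with finite variance. Under a mild Diophantine condition on $T$, the optimal delay for mean time to false alarm $\beta$ is found up to an additive constant, and it is attained by a CUSUM algorithm with a phase-dependent floor. The delay is within a constant of its first-order value $(\log\beta)/I$ if $\lambda T\in\Z+T\Z$. Otherwise the excess tends to infinity, as does the additional loss of the periodic-CUSUM algorithm. For every fixed $\lambda\in(0,1)$, the excess is asymptotic to $(\log\log\beta)(\log\log\log\beta)/(\pi^2\lambda)$ in Lebesgue measure over $1/T$, whatever the strength of the change. For badly approximable $T$ and rational $\lambda$, it is of exact order $\log\log\beta$.
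\end{abstract}

\section{Introduction}

A quickest change detection algorithm must react soon after the law of its observations changes, while keeping the mean time to a false alarm above a level $\beta$. For i.i.d. data, the smallest worst-case delay is $(\log\beta)/I+O(1)$, where $I$ is a Kullback--Leibler number \cite{lorden71,pollak85,moustakides,tpp}. The remainder stays bounded when an unknown subset of finitely many sensors is affected \cite{fs}.

Traffic counts and electrocardiograms are better described by independent observations with periodically varying densities, for which a theory is developed in \cite{bgw19,bgw21}. Oleyaeimotlagh, Banerjee, Taha and John \cite{source} study the multislot problem, in which only some slots of each period are affected. Their first-order delay depends on these slots only through the average information per sample.

In these works the period is an integer. Indeed, the heartbeats in \cite{source} are resampled to a common integer length. A physical cycle, however, need not be commensurate with the sampling clock. In this paper we ask what happens to the multislot problem when the period $T$ is irrational and the change affects a window occupying a fraction $\lambda$ of the cycle.

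To first order nothing happens. The general theory of Lai \cite{lai} gives the delay $(1+o(1))(\log\beta)/I$; see also \cite{tartakovsky,hou} for non-stationary models. To our knowledge, nothing finer is known for this model. We show that the next term is governed by the arithmetic of $T$ and $\lambda$. We assume that the affected samples have identically distributed log-likelihood ratios with finite variance, and that $T$ is not exponentially well approximable by rationals.
\begin{enumerate}
\item \textit{Minimax delay up to a constant}: In Section~\ref{sec:minimax}, we determine the optimal delay within $O(1)$ for the criteria of Lorden and Pollak. A recursive algorithm attains it, even if the window is only known to lie in a finite family.
\item \textit{A dichotomy}: In Section~\ref{sec:dich}, we show that the second term is bounded if $\lambda T\in\Z+T\Z$ and tends to infinity otherwise. The periodic-CUSUM algorithm is optimal within $O(1)$ in the first case only.
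\item \textit{Size of the second term}: In Section~\ref{sec:size}, we show that for every $\lambda\in(0,1)$ the optimal delay is
\[
\frac{\log\beta}{I}+\frac{1+o(1)}{\pi^2\lambda}\,\log\log\beta\;\log\log\log\beta,
\]
where $o(1)\to0$ in Lebesgue measure over $1/T$. For badly approximable $T$ and rational $\lambda$, the second term is instead of exact order $\log\log\beta$.
\end{enumerate}
A term of order $\log\log\beta$ is familiar as the cost of an unknown post-change parameter. Here every density is known, and the typical second term is larger than that.

The arithmetic has classical antecedents. The discrepancy of a rotation on an arc is bounded exactly under the condition in item 2 \cite{hecke,kesten66}. Kesten \cite{kesten64} also proved that the largest discrepancy over all arcs after $m$ steps is asymptotic in measure to $2\pi^{-2}\log m\log\log m$. We need, and prove, a one-sided analogue for arcs of one prescribed length. Other borrowed techniques are credited where they are used.

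\section{Minimax Delay up to a Constant}\label{sec:minimax}

\subsection{Model and Problem Formulation}

Let $T>1$ be irrational, $\omega=1/T$, and $\T=\mathbb R/\Z$. The phase of the $n$th sample is $x_n=x_0+n\omega\in\T$, and it is known. The affected window is an arc of length $\lambda\in(0,1)$, which we may take to be $S=[0,\lambda)$. The observations are independent. If the change point is $\nu$, then
\[
X_n\sim\begin{cases}g_n,& n\ge\nu\text{ and }x_n\in S,\\ f_n,&\text{otherwise.}\end{cases}
\]
We write $\Prob_\nu$ and $\E_\nu$ for this law and its expectation, with $\nu=\infty$ for no change, and $\mathcal F_n=\sigma(X_1,\dots,X_n)$.

Let $a_k$ be the partial quotients of $\omega$, let $p_k/q_k$ be its convergents, and put $\eta_k=q_k\omega-p_k$. With $\|\cdot\|$ the distance to the nearest integer, we have \cite{khinchin}
\begin{equation}\label{eq:cf}
\begin{gathered}
q_{k+1}=a_{k+1}q_k+q_{k-1},\qquad |\eta_{k-1}|=a_{k+1}|\eta_k|+|\eta_{k+1}|,\\
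\frac1{2q_{k+1}}<|\eta_k|<\frac1{q_{k+1}},\qquad \|j\omega\|\ge|\eta_k|\quad(0<j<q_{k+1}).
\end{gathered}
\end{equation}
The following assumptions are in force throughout, except that Lemmas~\ref{lem:ostrowski} and~\ref{lem:metric} need neither.
\begin{itemize}
\item[(A1)] The densities $f_n\ne g_n$ are mutually absolutely continuous. For $X\sim g_n$, the law of $\log(g_n(X)/f_n(X))$ is that of a variable $Z$ which does not depend on $n$, and $\E Z^2<\infty$.
\item[(A2)] $\log q_{k+1}=o(q_k)$ as $k\to\infty$.
\end{itemize}
Condition (A1) covers a constant shift of an arbitrary waveform in i.i.d. Gaussian noise, as in the multislot experiment of \cite{source}. Condition (A2) holds for almost every $\omega$ and for all algebraic irrationals. Put
\[
D=\E Z>0,\qquad I=\lambda D,\qquad \rho=\E e^{-Z/2}.
\]
Since $\E e^{-Z}=1$, the variable $Z$ is not constant and $\rho<1$. Also put
\[
Z_n=1_S(x_n)\log\frac{g_n(X_n)}{f_n(X_n)},\qquad L_k^n=\exp\sum_{i=k}^nZ_i .
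\]
The delays of a stopping time $\tau$ in the senses of Lorden \cite{lorden71} and Pollak \cite{pollak85} are
\[
\WADD(\tau)=\sup_\nu\esssup\E_\nu[(\tau-\nu+1)^+\mid\mathcal F_{\nu-1}],\qquad
\CADD(\tau)=\sup_\nu\E_\nu[\tau-\nu+1\mid\tau\ge\nu].
\]
Note that $\CADD\le\WADD$. Our object of study is
\[
J(\beta)=\inf\{\WADD(\tau):\E_\infty\tau\ge\beta\}.
\]
The periodic-CUSUM algorithm \cite{bgw19,source} is $\tau_c=\inf\{n:\max_{k\le n}\log L_k^n\ge A\}$. We write $J_c(\beta)$ for the infimum of $\WADD(\tau_c)$ over thresholds $A$ with $\E_\infty\tau_c\ge\beta$.

\subsection{Delay of a One-Sided Test}

For $x\in\T$, define
\[
H_m(x)=\sum_{i=1}^m1_S(x+i\omega),\qquad F_m(x)=H_m(x)-\lambda m,
\]
\[
s_j(x)=\min\{m\ge0:H_m(x)=j\},\qquad \xi_j(x)=s_j(x)-j/\lambda .
\]
Thus $s_j(x)$ is the time needed to collect $j$ affected samples after phase $x$. By Weyl's theorem, $\sup_x|F_m(x)|=o(m)$. In particular, the gaps $s_{j+1}-s_j$ are uniformly bounded.

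Positive constants $c,C$ may change from line to line. They depend only on $\lambda$, the law of $Z$, and the rates of convergence in (A2) and in Weyl's theorem. We write $r=o^*(t)$ if for every $\delta>0$ there is such a constant $C_\delta$ with $|r|\le\delta|t|+C_\delta$. If $t'=t+o^*(t)$, then $t=t'+o^*(t')$. Since Weyl's theorem is uniform in the starting point,
\begin{equation}\label{eq:weyl}
F_m(x)-F_{m'}(x)=o^*(m-m'),\qquad \xi_j(x)-\xi_{j'}(x)=o^*(j-j').
\end{equation}

Let $U_j$ be a random walk with $U_0=0$ and steps distributed as $Z$. For $b\ge0$, let $N_b=\inf\{j\ge1:U_j\ge b\}$. The mean overshoot is at most $\E Z^2/D$ by Lorden's inequality \cite{lorden70}, so Wald's identity gives
\begin{equation}\label{eq:wald}
\E N_b=b/D+O(1).
\end{equation}
The mean delay of a one-sided test started after phase $x$ is
\[
u(x,b)=\E\, s_{N_b}(x)=b/I+\E\,\xi_{N_b}(x)+O(1).
\]

\begin{lemma}\label{lem:u}
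The function $u$ has the following properties.
\begin{enumerate}
\item[(a)] $u(x,b')-u(x,b)=(b'-b)/I+o^*(b'-b)$.
\item[(b)] $u(x+m\omega,b)-u(x,b)=o^*(m)$.
\item[(c)] If $q=q_k$ and $\|x-x'\|\le2/q$, then $|u(x,b)-u(x',b)|\le C(1+b/q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from \eqref{eq:weyl} and \eqref{eq:wald}, because $N_b$ is monotone in $b$. For (b), let $h=H_m(x)\le m$. Then $s_j(x+m\omega)=s_{j+h}(x)-m$ for $j\ge1$, so
\begin{equation}\label{eq:shift}
u(x+m\omega,b)-u(x,b)=F_m(x)/\lambda+\E[\xi_{N_b+h}(x)-\xi_{N_b}(x)].
\end{equation}
Now apply \eqref{eq:weyl}.

For (c), any $q$ consecutive points of an orbit are more than $1/(2q)$ apart, by \eqref{eq:cf}. Only $O(1)$ of them lie within $2/q$ of an endpoint of $S$. Hence $|H_m(x)-H_m(x')|\le C(1+m/q)$. Since gaps are bounded, $|s_j(x)-s_j(x')|\le C(1+j/q)$. Take $j=N_b$ and average.
\end{proof}

\subsection{Algorithm with a Phase-Dependent Floor}

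For a large delay budget $W$, let $b(x,W)$ be the largest integer $b\ge0$ with $u(x,b)\le W$. Define $V_0=-\infty$ and
\begin{equation}\label{eq:alg}
V_n=\max\{V_{n-1},-b(x_{n-1},W)\}+Z_n,\qquad \tau_W=\inf\{n\ge1:V_n\ge0\}.
\end{equation}
A constant floor gives the periodic-CUSUM algorithm. The floor in \eqref{eq:alg} is higher at phases that are followed by a shortage of affected samples. Its cost in false alarms is measured by
\[
\Psi(W)=-\log\int_\T e^{-b(x,W)}\,dx .
\]

By Lemma~\ref{lem:u}(a), $u(x,b(x,W))=W+O(1)$, and for every $b\ge0$,
\begin{equation}\label{eq:invert}
b-b(x,W)=I\,(u(x,b)-W)+o^*(u(x,b)-W).
\end{equation}
Taking $b=0$, $b=b(x+m\omega,W)$ and $b=b(x,W')$ in turn gives
\begin{equation}\label{eq:bprops}
\begin{gathered}
b(x,W)=IW+o^*(W),\qquad b(x+m\omega,W)-b(x,W)=o^*(m),\\
\Psi(W')-\Psi(W)=I(W'-W)+o^*(W'-W).
\end{gathered}
\end{equation}

\begin{lemma}\label{lem:weights}
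Let $w_n=e^{-b(x_{n-1},W)}$. Then, with $o(1)\to0$ as $W\to\infty$ uniformly in $n$,
\begin{equation}\label{eq:sumw}
c\,ne^{-\Psi(W)}-o(1)\le\sum_{k=1}^nw_k\le C\,ne^{-\Psi(W)}+o(1).
\end{equation}
Moreover, for every $k$,
\begin{equation}\label{eq:geom}
\sum_{n\ge k}\sqrt{w_n/w_k}\;\rho^{H_{n-k}(x_{k-1})}\le C .
\end{equation}
\end{lemma}

\begin{proof}
Let $q$ be the least convergent denominator exceeding $W$. By (A2), $q=e^{o(W)}$, so $qe^{-\Psi(W)}\to0$. By Lemma~\ref{lem:u}(c) and \eqref{eq:invert}, $|b(x,W)-b(x',W)|\le C$ whenever $\|x-x'\|\le2/q$. Any $q$ consecutive orbit points can be matched, within distance $1/q$, to $q$ equally spaced points. So the sum of $q$ consecutive weights lies between $cqe^{-\Psi(W)}$ and $Cqe^{-\Psi(W)}$. This proves \eqref{eq:sumw}. The terms in \eqref{eq:geom} decay geometrically, since $\log(w_n/w_k)=o^*(n-k)$ and $H_m=\lambda m+o^*(m)$.
\end{proof}

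\begin{theorem}\label{thm:upper}
Under (A1) and (A2), for all large $W$,
\[
\WADD(\tau_W)\le W,\qquad \E_\infty\tau_W\ge c\,e^{\Psi(W)}.
\]
\end{theorem}

\begin{proof}
We have $e^{V_n}=\max_{k\le n}w_kL_k^n$. Keeping only the term $k=\nu$ bounds the conditional delay by $u(x_{\nu-1},b(x_{\nu-1},W))\le W$.

Let $R_n=\sum_{k\le n}w_kL_k^n$. Then $R_n-\sum_{k\le n}w_k$ is a zero-mean $\Prob_\infty$-martingale, and $R_{\tau_W}\ge1$. If $\E_\infty\tau_W<\infty$, optional stopping and Fatou's lemma give $1\le\E_\infty\sum_{k\le\tau_W}w_k$. Now use \eqref{eq:sumw}.
\end{proof}

\subsection{Lower Bound on the Delay}

A competing rule might try to gain by stopping at favorable phases. The next theorem shows that it gains at most a constant. The proof sums over change points, as in the generalized Bayesian arguments of \cite{pollak85,tpp}.

\begin{theorem}\label{thm:lower}
Under (A1) and (A2), for all large $W$, every stopping time with $\CADD(\tau)\le W$ satisfies $\E_\infty\tau\le Ce^{\Psi(W)}$.
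\end{theorem}

\begin{proof}
Truncation does not increase $\CADD$, so by monotone convergence we may assume that $\tau$ is bounded. Define $w_n$ and $R_n$ with the budget $W+K$, where $K>0$ is chosen below. The constants do not depend on $K$ until it is chosen.

Fix $\nu$, and let $\sigma$ be the first affected time $n\ge\nu$ with $w_\nu L_\nu^n\ge1$. It is independent of $\mathcal F_{\nu-1}$, and $\E_\nu[\sigma-\nu+1]\ge W+K-C$. Hence
\begin{equation}\label{eq:lb1}
\E_\nu[\sigma-\tau;\,\tau\ge\nu]\ge(K-C)\,\Prob_\infty(\tau\ge\nu).
\end{equation}
On $\{\nu\le\tau<\sigma\}$, the log-likelihood ratio must still rise by $\log(1/(w_\nu L_\nu^\tau))$. By \eqref{eq:wald} and the bound on the gaps, on $\{\tau\ge\nu\}$,
\begin{equation}\label{eq:lb2}
\E_\nu[\sigma-\tau\mid\mathcal F_\tau]\le C+C\log^+\frac1{w_\nu L_\nu^\tau}.
\end{equation}
Put $\Gamma_\nu=\sum_{k\ge\nu}(w_k/w_\nu)/L_\nu^{k-1}\ge1$. Then $R_\tau\le w_\nu L_\nu^\tau(1+R_{\nu-1}/w_\nu)\Gamma_\nu$, and so
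\begin{equation}\label{eq:lb3}
\log^+\frac1{w_\nu L_\nu^\tau}\le\frac1{R_\tau}+\sqrt{R_{\nu-1}/w_\nu}+\sqrt{\Gamma_\nu}.
\end{equation}
The variable $\Gamma_\nu$ is independent of $\mathcal F_{\nu-1}$. Subadditivity of the square root and \eqref{eq:geom} give $\E_\nu\sqrt{\Gamma_\nu}\le C$.

Combine \eqref{eq:lb1}--\eqref{eq:lb3}, multiply by $w_\nu$, and sum over $\nu$. With $\Sigma=\E_\infty\sum_{\nu\le\tau}w_\nu<\infty$, we obtain
\[
(K-C)\Sigma\le C\sum_\nu w_\nu\E_\nu[1/R_\tau;\,\tau\ge\nu]+C\sum_\nu\E_\infty\big[\sqrt{w_\nu R_{\nu-1}};\,\tau\ge\nu\big].
\]
By a change of measure, the first sum is $\E_\infty[\sum_{\nu\le\tau}w_\nu L_\nu^\tau/R_\tau]=1$. The second is at most
\[
\sum_k\sum_{\nu>k}\sqrt{w_kw_\nu}\;\E_\infty\Big[\sqrt{L_k^{\nu-1}};\,\tau\ge k\Big]
=\sum_k\Prob_\infty(\tau\ge k)\sum_{\nu>k}\sqrt{w_kw_\nu}\,\rho^{H_{\nu-k}(x_{k-1})}\le C\Sigma,
\]
again by \eqref{eq:geom}. Taking $K$ to be a large constant gives $\Sigma\le C$. By \eqref{eq:sumw} and \eqref{eq:bprops}, $\E_\infty\tau\le Ce^{\Psi(W+K)}\le Ce^{\Psi(W)}$.
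\end{proof}

\subsection{Optimality of the Algorithm}

\begin{theorem}\label{thm:main}
Under (A1) and (A2), as $\beta\to\infty$,
\[
\Psi(J(\beta))=\log\beta+O(1).
\]
This determines $J(\beta)$ within $O(1)$. The optimal delay for Pollak's criterion is $J(\beta)+O(1)$, and a rule of the form \eqref{eq:alg} is optimal within $O(1)$ for both criteria.
\end{theorem}

\begin{proof}
Let $J$ be the optimal delay for either criterion. By Theorem~\ref{thm:lower}, $J\to\infty$ and $\beta\le Ce^{\Psi(J+1)}$. The rule $\tau_{J-1}$ must violate the false alarm constraint, so $ce^{\Psi(J-1)}<\beta$. The last relation in \eqref{eq:bprops} now gives the formula and shows that it determines $J$ within $O(1)$. It also shows that $\tau_{J+K}$ meets the constraint for a large constant $K$.
\end{proof}

\begin{remark}
As in \cite{source}, the window may be known only to lie in a finite family of arcs. Run \eqref{eq:alg} for each arc $S$ with budget $J_S(\beta)+K$, where $J_S$ is the optimal delay for known $S$, and stop at the first alarm. Summing the martingales in the proof of Theorem~\ref{thm:upper} shows that the constraint is met for a large constant $K$. The resulting rule is optimal within $O(1)$ for all $S$ simultaneously.
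\end{remark}

We will use Theorem~\ref{thm:main} through the function
\[
v(x)=I\,\big(u(x,\log\beta)-J(\beta)\big).
\]
By \eqref{eq:invert}, $\log\beta-b(x,J(\beta))=v(x)+o^*(v(x))$. Hence, for every $\delta>0$ and all large $\beta$,
\begin{equation}\label{eq:star}
\int_\T e^{v-\delta|v|}\le C_\delta,\qquad \int_\T e^{v+\delta|v|}\ge1/C_\delta .
\end{equation}
Thus $J(\beta)$ behaves like an exponential average of $u(\cdot,\log\beta)$. The periodic-CUSUM algorithm pays the supremum instead.

\begin{lemma}\label{lem:cusum}
$J_c(\beta)=\sup_xu(x,\log\beta)+O(1)$. Equivalently, $\sup v=I\,(J_c(\beta)-J(\beta))+O(1)$.
\end{lemma}

\begin{proof}
Let $A>0$. As in Theorem~\ref{thm:upper}, $\WADD(\tau_c)\le\sup_xu(x,A)$. With positive probability, $Z_n\le0$ for all $n<\nu$. On that event the alarm uses $N\le N_A$ affected post-change samples, and $U_N\ge A+\min_jU_j$. Since $e^{-U_j}$ is a martingale, $\E|\min_jU_j|\le1$. Wald's identity then gives $\E[N_A-N]\le C$, so $\WADD(\tau_c)\ge u(x_{\nu-1},A)-C$. The orbit is dense, so Lemma~\ref{lem:u}(c) gives $\WADD(\tau_c)=\sup_xu(x,A)+O(1)$.

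On the affected samples, $\tau_c$ is the i.i.d. CUSUM rule, so $\E_\infty\tau_c\ge e^A$ \cite{lorden71}. Under $\Prob_\infty$ its excursions have bounded mean length, and each ends in an alarm with probability
\[
\E\big[e^{-U_{N_A}};\ U_j>0\text{ for }1\le j\le N_A\big]\ge ce^{-A}.
\]
The inequality holds because the overshoots are tight and the walk stays positive forever with positive probability. Thus $\E_\infty\tau_c\le Ce^A$. The best threshold is therefore $\log\beta+O(1)$, and Lemma~\ref{lem:u}(a) finishes the proof.
\end{proof}

\section{Boundedness of the Second Term}\label{sec:dich}

The number of samples needed for detection is random, which blurs the phase at the alarm. We first make this precise with Ornstein's coupling \cite{ornstein}.

\begin{lemma}\label{lem:couple}
For $b\ge1$ and integer $h\ge0$, there are two copies $N,\hat N$ of $N_b$ and an event $G$ such that
\[
\E|N-\hat N-h|\le C(1+h),\qquad \E[\,|N-\hat N-h|;\,G\,]\le C,
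\]
and $\Prob(G)\to1$ as $b\to\infty$, uniformly in $h\le b^{1/4}$.
\end{lemma}

\begin{proof}
Let $Z'$ be an independent copy of $Z$, and choose $K$ with $\Prob(0<|Z-Z'|\le K)>0$. Put $\hat Z=Z'$ if $|Z-Z'|\le K$, and $\hat Z=Z$ otherwise. Then $\hat Z$ has the law of $Z$, and $Z-\hat Z$ is symmetric and bounded by $K$.

Run $U$ for $h$ steps and then start a second walk $\hat U$ at zero. Let $\Delta_j=U_{h+j}-\hat U_j$ and $\zeta=\inf\{j\ge0:|\Delta_j|\le K\}$. Use independent copies of $(Z,\hat Z)$ as the steps until $\zeta$, and identical steps afterwards. Then $|\Delta_j|$ is a martingale with $\E|\Delta_0|\le Ch$. Before $\zeta$, its increments have a fixed positive variance. Let $N,\hat N$ be the passage times of the two walks over $b$.

On $\{N>h\}$, stop at the first $j$ at which either walk crosses $b$. The other is then at most $|\Delta_j|$ below $b$. By \eqref{eq:wald} and optional stopping, this event contributes at most $C(1+h)$ to $\E|N-\hat N-h|$. The event $\{N\le h\}$ has probability at most $Ch/b$ and is independent of $\hat N$, so it contributes at most $Ch$.

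Let $j_0=\lfloor b^{3/4}\rfloor$ and $G=\{\zeta\le j_0,\ N>h+j_0,\ \hat N>j_0\}$. On $G$ the walks move in parallel at distance at most $K$ from time $j_0$ on, so \eqref{eq:wald} gives the second bound. The probability that $|\Delta|$ ever reaches $b^{1/3}$ is at most $Chb^{-1/3}$. The mean time for it to leave $(K,b^{1/3})$ is at most $Cb^{2/3}$. So $\Prob(\zeta>j_0)\le Cb^{-1/12}$ for $h\le b^{1/4}$. The other two conditions in $G$ hold with probability tending to one by the law of large numbers.
\end{proof}

The window lasts $\lambda T$ sampling intervals, and the condition below is the same as $\lambda T\in\Z+T\Z$.

\begin{theorem}\label{thm:dich}
Assume (A1) and (A2). If $\lambda\in\Z+\omega\Z$, then both $J(\beta)$ and $J_c(\beta)$ equal $(\log\beta)/I+O(1)$. Otherwise, as $\beta\to\infty$,
\[
J(\beta)-\frac{\log\beta}I\to\infty\qquad\text{and}\qquad J_c(\beta)-J(\beta)\to\infty .
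\]
\end{theorem}

\begin{proof}
Write $\{x\}$ for the fractional part. We have $1_S(x)-\lambda=\{x-\lambda\}-\{x\}$. If $\lambda\in\Z+\omega\Z$, the sums $F_m$ therefore telescope and are bounded. Then $u(x,b)=b/I+O(1)$ and $\Psi(W)=IW+O(1)$. The first claim follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:cusum}.

Now let $\lambda\notin\Z+\omega\Z$. Below, $|B|$ is the Lebesgue measure of a set $B$.

\emph{Step 1.} For every $K$,
\begin{equation}\label{eq:escape}
\frac1n\sum_{m=0}^{n-1}\big|\{x:|F_m(x)|\le K\}\big|\to0 .
\end{equation}
This is a standard cocycle argument \cite{petersen,ms}, which we include. The map $\Phi(x,y)=(x+\omega,y+F_1(x))$ preserves Lebesgue measure on $\T\times\mathbb R$. If $\chi$ is the indicator of $\T\times[-K-1,K+1]$, the $m$th summand is at most $\langle\chi\circ\Phi^m,\chi\rangle$. If \eqref{eq:escape} fails, the mean ergodic theorem gives a nonzero invariant function in $L^2$, and hence an invariant set of finite positive measure.

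By ergodicity of the rotation, almost all fibers of this set have the same measure. The least median $\psi(x)$ of the fiber over $x$ satisfies $\psi(x+\omega)=\psi(x)+F_1(x)$ almost everywhere. Since $F_1\equiv-\lambda\pmod1$, the function $e^{2\pi i\psi}$ is an eigenfunction of the rotation with eigenvalue $e^{-2\pi i\lambda}$. This forces $\lambda\in\Z+\omega\Z$, a contradiction.

\emph{Step 2.} We show that $v\to-\infty$ in measure. By Lemma~\ref{lem:couple} and \eqref{eq:weyl},
\[
\sup_x\big|\E[\xi_{N_b+h}(x)-\xi_{N_b}(x)]\big|\le C+\delta C(1+h)+C_\delta\Prob(G^c).
\]
Let $b\to\infty$ and then $\delta\to0$. By \eqref{eq:shift}, there is a constant $C_0$, independent of $m$, such that for each $m$ and all large $\beta$,
\[
\sup_x|v(x+m\omega)-v(x)-DF_m(x)|\le C_0 .
\]
Let $B=\{|v|\le K\}$. If both $x$ and $x+m\omega$ lie in $B$, then $|F_m(x)|\le K':=(2K+C_0)/D$. For fixed $n$ and large $\beta$, the Cauchy--Schwarz inequality gives
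\[
|B|^2\le\int_\T\Big(\frac1n\sum_{i=0}^{n-1}1_B(x+i\omega)\Big)^2dx\le\frac2n\sum_{m=0}^{n-1}\big|\{|F_m|\le K'\}\big| .
\]
By \eqref{eq:escape}, $|B|\to0$ for every $K$. The first inequality in \eqref{eq:star}, with $\delta=1/2$, gives $\int v^+\le C$. Together these facts show that $v\to-\infty$ in measure.

\emph{Step 3.} By Step 2 and the bound $\int v^+\le C$, we have $\int_Sv\to-\infty$. The first-return map to $S$ preserves Lebesgue measure, so Kac's formula gives $\int_Ss_j=j$. Hence
\[
\frac1\lambda\int_Sv=D\,\E N_{\log\beta}-IJ(\beta)=\log\beta-IJ(\beta)+O(1),
\]
which proves the first limit. If $\sup v$ were bounded above along a sequence $\beta\to\infty$, bounded convergence would give $\int e^{v+|v|/2}\to0$ along it. This contradicts \eqref{eq:star}. So $\sup v\to\infty$, and Lemma~\ref{lem:cusum} gives the second limit.
\end{proof}

\section{Size of the Second Term}\label{sec:size}

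In this section, $b=\log\beta$ and $M=\lfloor N_b/\lambda\rfloor$. We have $\lambda\xi_j=-F_{s_j}$ and $s_j-\lfloor j/\lambda\rfloor=\xi_j+O(1)$. By \eqref{eq:weyl}, $F_{\lfloor j/\lambda\rfloor}=-\lambda\xi_j+o^*(\xi_j)$. Inverting this relation and averaging gives
\begin{equation}\label{eq:uF}
u(x,b)=\frac bI-\frac{\E F_M(x)}\lambda+o^*\big(\E\sup_y|F_M(y)|\big).
\end{equation}

\subsection{A Least Favorable Phase}

For $\gamma,z\in[0,1)$, let $\Theta(\gamma,z)=\min\{\gamma z,(1-\gamma)(1-z)\}$, extended with period one in each variable. Define
\[
\kappa_k=\frac1{q_k|\eta_k|},\qquad Y(m)=\sum_{k:\,q_k\le m}\kappa_k\,\Theta(q_k\lambda,m|\eta_k|),\qquad Y^*(m)=\sum_{k:\,q_k\le m}\kappa_k .
\]
The next lemma rests on Ostrowski's decomposition \cite{ostrowski}. It shows that a single phase is nearly the worst for all horizons at once.

\begin{lemma}\label{lem:ostrowski}
For every irrational $\omega$ there is $x^*\in\T$ such that, for all $m\ge1$ and $x\in\T$,
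\[
-F_m(x)\le Y(m)+C\log(m+1),\qquad -F_m(x^*)\ge Y(m)-C\log(m+1),
\]
and $|F_m(x)|\le CY^*(m)$. Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Write greedily $m=\sum_{k:\,q_k\le m}c_kq_k$, where $0\le c_k\le a_{k+1}$ and $m_k:=\sum_{j<k}c_jq_j<q_k$. There are $O(\log(m+1))$ terms, and
\[
F_m(x)=\sum_kF_{c_kq_k}(x+m_k\omega).
\]
Fix $k$ and drop the subscript from $p,q,\eta$. Put $\gamma=\{q\lambda\}$ and $\chi(t)=1_{[0,\gamma)}(\{t\})-\gamma$. Counting grid points in $S$ gives
\[
\sum_{j=1}^q\big(1_S(y+jp/q)-\lambda\big)=\chi(qy).
\]
The point $y+j\omega$ is within $|\eta|<1/q$ of $y+jp/q$. So $F_q(y)-\chi(qy)$ is bounded, and it vanishes unless $qy$ is within $q|\eta|$ of $0$ or $\gamma$ modulo one.

Now $F_{c_kq}(y)=\sum_{0\le i<c_k}F_q(y+i\eta)$. The points $qy+iq\eta$ have spacing $q|\eta|$ and span a length of at most one, so only $O(1)$ of them are exceptional. Comparing the sum with an integral,
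\[
F_{c_kq}(y)=\frac1{q\eta}\int_{qy}^{qy+c_kq\eta}\chi+O(1).
\]
Take $y=x+m_k\omega$. Modulo one, $qy\equiv qx+m_k\eta$ and
\[
m\eta\equiv m_k\eta+c_kq\eta+q\sum_{j>k}c_j\eta_j .
\]
Here $|m_k\eta|\le q|\eta|$, and $\sum_{j>k}c_j|\eta_j|\le2|\eta|$ by \eqref{eq:cf}. Since $\chi$ has mean zero,
\begin{equation}\label{eq:level}
F_{c_kq}(x+m_k\omega)=\frac1{q\eta}\int_{qx}^{qx+m\eta}\chi+O(1).
\end{equation}

The main term in \eqref{eq:level} is $\kappa_k$ times the integral of $\chi$ over an arc of length $z=\{m|\eta|\}$. This arc starts at $qx$ if $\eta>0$ and ends at $qx$ if $\eta<0$. The integral is at most one in absolute value, and it is at least
\[
(\gamma+z-1)^+-\gamma z=-\Theta(\gamma,z).
\]
Since $\kappa_k>1$, this proves the first and third bounds.

Equality holds, for every $z$, when the arc starts at $\gamma$ or ends at $0$. Choose points $x^{(k)}$ successively, with $|x^{(k)}-x^{(k-1)}|\le1/q_k$, such that $q_kx^{(k)}\equiv q_k\lambda$ if $\eta_k>0$ and $q_kx^{(k)}\equiv0$ if $\eta_k<0$. Their limit satisfies
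\[
|x^*-x^{(k)}|\le\sum_{j>k}1/q_j\le4/q_{k+1}\le8|\eta_k| .
\]
The main term in \eqref{eq:level} is Lipschitz in $x$ with constant $1/|\eta_k|$. So at $x^*$ it is within $8$ of its minimum, which proves the second bound.
\end{proof}

\subsection{Typical Periods}

\begin{lemma}\label{lem:metric}
Fix $\lambda\in(0,1)$, and let $\omega$ be uniform on $(0,1)$. As $m\to\infty$,
\[
\frac{Y(m)}{\log m\,\log\log m}\to\frac1{\pi^2}\quad\text{in probability,}
\]
and $Y^*(m)/(\log m\,\log\log m)$ is bounded in probability.
\end{lemma}

\begin{proof}
In this proof, probabilities refer to $\omega$, and $\varphi$ and $\mu$ are the Euler and M\"obius functions. The overlap estimates are of the kind standard in metric number theory \cite{harman}. Put $\ell=\log m$ and $\Lambda=\ell\sqrt{\log\ell}$.

\emph{Step 1: truncation.} For $q\ge1$, let $\kappa(q)=1/(q|q\omega-p|)$ if some $p$ coprime to $q$ has $|q\omega-p|<1/(2q)$. Otherwise let $\kappa(q)=0$. By Legendre's theorem, every such $p/q$ is a convergent. The remaining convergents have $\kappa_k\le2$ and contribute $O(\ell)$ to $Y(m)$ and $Y^*(m)$.

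For $s\ge2$ we have $\Prob(\kappa(q)>s)=2\varphi(q)/(sq^2)$. Hence $\max_{q\le m}\kappa(q)\le\Lambda$ with probability tending to one. The variables $\alpha_q=\kappa(q)1\{\kappa(q)\le\Lambda\}$ satisfy
\begin{equation}\label{eq:moments}
\E\alpha_q=\frac{2\varphi(q)}{q^2}\log\frac\Lambda2,\qquad \sum_{q\le m}\E\alpha_q^2\le C\Lambda\ell=o(\ell^2\log^2\ell).
\end{equation}
The claim about $Y^*$ follows from Markov's inequality.

Write $\Theta(\gamma,z)=\bar\Theta(\gamma)+\vartheta(\gamma,z)$, where $\bar\Theta(\gamma)=\{\gamma\}(1-\{\gamma\})/2$. As a function of $z$, $\vartheta$ is periodic, has mean zero, and is $1$-Lipschitz. With probability tending to one, $Y(m)=Y_1+Y_2+O(\ell)$, where
\[
Y_1=\sum_{q\le m}\alpha_q\bar\Theta(q\lambda),\qquad Y_2=\sum_{q\le m}\alpha_q\,\vartheta(q\lambda,m\|q\omega\|).
\]

\emph{Step 2: the mean of $Y_1$.} Since $\varphi(q)/q=\sum_{d\mid q}\mu(d)/d$, dominated convergence gives
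\[
\frac1\ell\sum_{q\le m}\frac{\varphi(q)}{q^2}\bar\Theta(q\lambda)=\sum_d\frac{\mu(d)}{d^2}\cdot\frac1\ell\sum_{j\le m/d}\frac{\bar\Theta(jd\lambda)}j\to\sum_d\frac{\mu(d)}{d^2}\,t_d ,
\]
where $t_d$ is the limiting average of $\bar\Theta(jd\lambda)$ over $j$. If $\lambda$ is irrational, then $t_d=1/12$. If $\lambda$ has reduced denominator $r\ge2$, then $t_d=(1-\gcd(d,r)^2/r^2)/12$. The correction contributes nothing, because
\[
\sum_d\frac{\mu(d)\gcd(d,r)^2}{d^2}=\prod_{p\text{ prime}}\Big(1-\frac{\gcd(p,r)^2}{p^2}\Big)=0 .
\]
In both cases the limit is $\frac1{12}\cdot\frac6{\pi^2}$. By \eqref{eq:moments}, $\E Y_1\sim\pi^{-2}\ell\log\ell$.

\emph{Step 3: a bound for all pairs.} Let $q<q'$. At most $2tqq'$ pairs of reduced fractions $p/q$, $p'/q'$ lie within distance $t$ of each other on $\T$. Indeed, $pq'-p'q$ is a nonzero multiple of $\gcd(q,q')$ modulo $qq'$, and each value is taken at most $\gcd(q,q')$ times.

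For $s,s'\ge2$, the events $\{\kappa(q)>s\}$ and $\{\kappa(q')>s'\}$ are unions of arcs of radii $1/(sq^2)$ and $1/(s'q'^2)$ around these fractions. Multiplying the number of intersecting pairs by the smaller arc length shows that both events occur with probability at most $8/(ss'qq')$. Integrating over $s$ and $s'$,
\begin{equation}\label{eq:pair}
\E[\alpha_q\alpha_{q'}]\le\frac{C\log^2\Lambda}{qq'}.
\end{equation}

\emph{Step 4: the variance of $Y_1$.} Fix $\varepsilon>0$. By \eqref{eq:pair}, the pairs $q<q'\le qm^\varepsilon$ contribute at most $C\varepsilon\ell^2\log^2\ell$. For the pairs with $q'>qm^\varepsilon$, use
\[
1\{\kappa(q)>s\}=\sum_{d\mid q}\mu(d)\,1\{\|(q/d)\omega\|<1/(sqd)\},\qquad s\ge2 .
\]
Let $r=q/d$ and $r'=q'/d'$. Given $r'\omega$ modulo one, $r\omega$ is uniform on $r'/\gcd(r,r')$ equally spaced points. So the conditional probability that it lies in a given arc differs from the length of the arc by at most $\gcd(r,r')/r'$. The covariance of the $d$th term for $(q,s)$ and the $d'$th term for $(q',s')$ is therefore, in absolute value, at most
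\[
\frac2{s'q'd'}\cdot\frac{\gcd(r,r')}{r'}\le\frac{\gcd(q,q')}{q'^2}.
\]
The variable $\alpha_q$ is a signed mixture of the indicators $1\{\kappa(q)>s\}$, $s\ge2$, of total mass at most $2\Lambda$. Integers up to $m$ have $m^{o(1)}$ divisors, so $\sum_{q\le X}\gcd(q,q')\le Xm^{o(1)}$. These pairs thus contribute at most $\Lambda^2m^{o(1)}\sum_{q'\le m}m^{-\varepsilon}/q'$, which tends to zero. Using \eqref{eq:moments} for the diagonal and letting $\varepsilon\to0$, we get $\operatorname{Var}Y_1=o(\ell^2\log^2\ell)$.

\emph{Step 5: the second moment of $Y_2$.} By \eqref{eq:pair}, the pairs $q<q'$ with $q'\le q\Lambda^3$ or $q'>m/\Lambda^3$ contribute $O(\ell\log^3\Lambda)$. Take any other pair. By the count in Step 3, the set $\{\alpha_q\alpha_{q'}>0\}$ consists of at most $Cq'/q$ intervals, each of length at most $1/q'^2$. On each interval, $\alpha_q$ and $\alpha_{q'}$ are monotone, and $\|q\omega\|$ and $\|q'\omega\|$ are linear.

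There the factor $\vartheta(q'\lambda,m\|q'\omega\|)$ has a primitive bounded by $1/(mq')$. The product of the other three factors has supremum and variation at most $C\Lambda^2(1+mq/q'^2)$. Integration by parts bounds the contribution of the pair by
\[
C\,\frac{q'}q\cdot\frac{\Lambda^2(1+mq/q'^2)}{mq'}=\frac{C\Lambda^2}{qq'}\Big(\frac{q'}m+\frac q{q'}\Big)\le\frac C{\Lambda qq'} .
\]
These bounds sum to $O(\ell^2/\Lambda)$. With \eqref{eq:moments}, $\E Y_2^2=o(\ell^2\log^2\ell)$. Chebyshev's inequality completes the proof.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:typical}
Fix $\lambda\in(0,1)$ and the law of $Z$ in (A1), and put $Q=\log\log\beta\,\log\log\log\beta$. For every $\varepsilon>0$, the inequality
\[
\Big|J(\beta)-\frac{\log\beta}I-\frac Q{\pi^2\lambda}\Big|\le\varepsilon Q
\]
holds for every initial phase and all $\omega\in(0,1)$ outside a set whose Lebesgue measure tends to zero as $\beta\to\infty$. The same is true of $J_c(\beta)$.
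\end{theorem}

\begin{proof}
By the Borel--Cantelli lemma and Egorov's theorem, we may discard a set of $\omega$ of arbitrarily small measure and assume two things: $q_{k+1}\le Cq_k^2$ for all $k$, and Weyl's theorem holds uniformly in $\omega$. Then (A2) holds, and all our constants are uniform in $\omega$ and $x_0$. Expectations below are over $M$, whose law does not depend on $\omega$.

Since $\Prob(N_b>j)\le e^{b/2}\rho^j$, there is $C_1$ with $\E[M;\,M>C_1b]\to0$. Also, $\Prob(M<b/(2I))\to0$. We have $|F_m|\le m$, and hence $Y(m)\le Cm$ by Lemma~\ref{lem:ostrowski}. So the event $\{M>C_1b\}$ contributes $o(1)$ to the expectations that follow. Lemma~\ref{lem:cusum}, equation \eqref{eq:uF} and Lemma~\ref{lem:ostrowski} give
\[
J_c(\beta)=\frac bI+\frac{\E Y(M)}\lambda+O(\log b)+o^*\big(Y^*(C_1b)\big).
\]
By Lemma~\ref{lem:metric}, $Y^*(C_1b)/Q$ is bounded in measure, so the last two terms are $o(Q)$ in measure. The same lemma gives $Y(M)/Q\to\pi^{-2}$ in probability, jointly in $(\omega,M)$. We have $0\le Y(M)\le Y^*(C_1b)$ when $M\le C_1b$. Applying bounded convergence on the sets $\{Y^*(C_1b)\le KQ\}$ and letting $K\to\infty$, we get $\E Y(M)/Q\to\pi^{-2}$ in measure. This proves the claim for $J_c$.

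Let $q\le Cb^2$ be the least convergent denominator exceeding $b$. By Lemma~\ref{lem:u}(c), $v\ge\sup v-C$ on an arc of length $1/q$. The first inequality in \eqref{eq:star}, with $\delta=1/2$, then gives $\sup v\le2\log q+C$. By Lemma~\ref{lem:cusum},
\[
0\le J_c(\beta)-J(\beta)\le C\log b=o(Q),
\]
which proves the claim for $J$.
\end{proof}

\subsection{Badly Approximable Periods}

The factor $\log\log\log\beta$ comes from occasional large partial quotients. It disappears when they are bounded, as they are for quadratic irrationals. The lower bound below uses a Riesz product, a device that Hal\'asz \cite{halasz} applied to discrepancy.

\begin{theorem}\label{thm:bad}
Assume (A1). Let $\omega$ have bounded partial quotients, and let $\lambda\in(0,1)$ be rational. Then there are $c,C>0$, which may depend on $\omega$, such that for all large $\beta$,
\[
c\log\log\beta\le J(\beta)-\frac{\log\beta}I\le J_c(\beta)-\frac{\log\beta}I\le C\log\log\beta .
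\]
\end{theorem}

\begin{proof}
The numbers $\kappa_k$ are bounded, so $|F_m|\le C\log(m+1)$ by Lemma~\ref{lem:ostrowski}. The upper bound follows from \eqref{eq:uF} and Lemma~\ref{lem:cusum}.

Put $\bar F(x)=\E F_M(x)$. By \eqref{eq:uF}, $v=-D\bar F-(IJ(\beta)-b)+o(\log b)$ uniformly in $x$. By the upper bound and Theorem~\ref{thm:dich}, $|v|\le C\log b$. Since $\delta$ in \eqref{eq:star} is arbitrary,
\begin{equation}\label{eq:mgf}
IJ(\beta)-b\ge\log\int_\T e^{-D\bar F}-o(\log b).
\end{equation}
Write $e(t)=e^{2\pi it}$. The function $\bar F$ has mean zero, and its Fourier coefficient at $r\ne0$ has modulus
\[
\phi(r)=\frac{|\sin\pi r\lambda|\;|1-\E e(rM\omega)|}{2\pi|r|\,|\sin\pi r\omega|}\le\frac C{|r|\,\|r\omega\|}.
\]

Consider the indices $k$ with $b^{1/8}\le q_k<q_{k+1}\le b^{1/4}$. There are at least $c\log b$ of them. Apply Lemma~\ref{lem:couple} with $h=\lfloor\lambda/(2|\eta_k|)\rfloor\le b^{1/4}$, for which $e(h\eta_k/\lambda)=-1+o(1)$. It gives
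\[
|1-e(h\eta_k/\lambda)|\;|\E e(N_b\eta_k/\lambda)|\le C|\eta_k|+2\Prob(G^c)\to0 .
\]
So $\E e(q_kM\omega)\to0$ uniformly over these $k$, and $\phi(q_k)\ge c$ whenever $q_k\lambda\notin\Z$. Consecutive denominators are coprime, so this holds for at least one of any two consecutive indices. Keeping such indices at least four apart, we obtain denominators $r_1<\dots<r_n$ with $n\ge c\log b$ and
\[
\phi(r_i)\ge c,\qquad r_{i+1}\ge4r_i,\qquad \|r_{i+1}\omega\|\le\|r_i\omega\|/4,\qquad \|r_i\omega\|\ge c/r_i .
\]

Choose $\theta_i$ so that $-\int\bar F(x)\cos(2\pi r_ix+\theta_i)\,dx=\phi(r_i)$. For $0<\varepsilon<1$, let
\[
P(x)=\prod_{i=1}^n\big(1+\varepsilon\cos(2\pi r_ix+\theta_i)\big).
\]
The sums $\sum_i\epsilon_ir_i$ with $\epsilon_i\in\{0,\pm1\}$ are distinct. So $P$ is a probability density, and
\[
\int P\log P\le\log\int P^2=n\log(1+\varepsilon^2/2).
\]
Suppose that such a sum $r$ has lowest nonzero index $i$ and highest nonzero index $j>i$. Then $|r|\ge2r_j/3$ and $\|r\omega\|\ge2\|r_i\omega\|/3$, so $\phi(r)\le C4^{i-j}$. For given $i<j$, the moduli of the corresponding Fourier coefficients of $P$ add up to $\varepsilon^2(1+\varepsilon)^{j-i-1}$. Summing over $i<j$ and adding the terms with a single index, we get $-\int\bar FP\ge(c\varepsilon-C\varepsilon^2)n$. By Jensen's inequality,
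\[
\log\int e^{-D\bar F}\ge-D\int\bar FP-\int P\log P\ge(c\varepsilon-C\varepsilon^2)\,n .
\]
Fix a small $\varepsilon$ and substitute in \eqref{eq:mgf}.
\end{proof}

\subsection{An Example}

The multislot experiment in \cite{source} raises a waveform by $0.6$ on $5$ of $25$ slots, in Gaussian noise of variance $0.01$. Condition (A1) holds with $D=18$. Replace the period by $T=\sqrt{626}\approx25.02$.

If the window lasts exactly five sampling intervals, then $\lambda=5\omega$ and the second term is bounded. If it lasts exactly one fifth of the period, about $5.004$ intervals, the second term has order $\log\log\beta$, and the loss of the periodic-CUSUM algorithm tends to infinity. If $\lambda=1/5$ and $T$ is drawn uniformly from $(24,26)$, the second term divided by $Q$ tends to $5/\pi^2$ in probability. These terms grow very slowly, and we make no claim about their size at moderate $\beta$.

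\section{Conclusions}

Under (A1) and (A2), we found the minimax delay within a constant for a change confined to one window of an irrational period. A CUSUM algorithm with a phase-dependent floor attains it. The information number determines the delay within a constant exactly when $\lambda T\in\Z+T\Z$. For typical periods, in the sense of convergence in measure, the second term is $(\pi^2\lambda)^{-1}\log\log\beta\,\log\log\log\beta$ and does not involve the densities. Unions of windows, log-likelihood ratios whose law varies across the window, and Bayesian criteria are not treated here.

\end{document}
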